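# Identifiable Markov Switching Models with Unknown Noise, Regime Feedback and Regime-Dependent Causal Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary time series are commonly described by latent regimes, each with its own causal mechanisms. Identifiability theory for such *Markov Switching Models* (MSMs) with instantaneous effects currently requires noise from a fixed exponential family, one causal order for all regimes, regimes that do not react to the observations, and no latent confounders. We show that these requirements can be removed for almost all mechanisms. First, generic location-scale noise models with unknown smooth noise are identifiable, together with their causal graphs, under *arbitrary* regime dynamics, provided that each regime has a unique causal order. The orders may conflict, and an explicit identity shows that the uniqueness condition is sharp. Second, if the regimes have memory, then graphs, noise laws and latent confounding may all be arbitrary. For almost all intercepts and own-lag coefficients, a single unknown location-scale variable per regime identifies the smallest model.

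## 1. Introduction

In many temporal systems, the regime responds to the variables that it governs. A central bank changes policy after observing inflation, and a market enters distress after heavy losses. A change of regime may reverse the direction of an *instantaneous* effect. The distribution of the shocks is rarely known, and some common causes are never measured.

MSMs (Hamilton, 1989) describe such systems by finitely many transition distributions. Their identifiability was established for nonlinear Gaussian transitions by Balsells-Rodas et al. (2024; 2026a), and with feedback by Balsells-Rodas et al. (2026b). Hulsman et al. (2026) treat instantaneous effects and exponential families. They require the sufficient statistic, composed with each inverse mechanism, to be a polynomial up to a common remainder. They also require either a noise law without non-trivial automorphisms, which no law with a density provides, or a variable order shared by all regimes. They leave three directions open: feedback, more general noise and mechanisms, and latent confounders.

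Once the noise and the orders are unknown, identifiability can fail in a new way. Let $h(u)=1/(2\pi\cosh(u/2))$ and $g(u)=2h(u)/\sqrt{2+e^u}$. Both are probability densities, and

$$h(u)h(v)=\tfrac12\, g(u)\,h\big(v-\log(2+e^u)\big)+\tfrac12\, g(v)\,h\big(u-\log(2+e^v)\big).\tag{1}$$

Thus two independent variables can be mistaken for two regimes with opposite causal arrows. We give two complementary conditions that exclude such ambiguities. Our contributions are as follows.

- We identify the regimes and window graphs of generic location-scale noise models with unknown noise and conflicting orders, without restricting the regime dynamics. We determine exactly the instantaneous graphs for which this holds (Sec. 3.1).
- For regimes with memory, we prove generic identifiability with feedback, unrestricted noise laws, non-smooth mechanisms and latent confounders present at the same time (Sec. 3.2).
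- We recover the regime dynamics, including the effect of the observations on the regimes (Sec. 3.3).

## 2. Background

We observe $\mathbf X_{0:T}$ with $\mathbf X_t\in\mathbb R^D$ and $T\ge1$. The regimes $R_t\in\{1,\dots,K\}$, $t\geq1$, are latent. We write $\mathbf x$ for a value of $\mathbf X_t$ and $\mathbf z$ for a value of $\mathbf X_{t-1}$. *Analytic* means real-analytic. Both theorems hold for several lags, with the same proofs, if $\mathbf z$ denotes the lag window.

### 2.1. Structural Causal Models (SCMs)

When $R_t=a$, the observations are generated by

$$X_{t,j}\leftarrow f_{a,j}(\mathbf{Pa}_{a,j},\boldsymbol\epsilon_t),\qquad j=1,\dots,D.\tag{2}$$

The $f_{a,j}$ are measurable, and the parents are coordinates of $\mathbf X_{t-1}$ and $\mathbf X_t$. Given the past and $R_t=a$, the noise $\boldsymbol\epsilon_t$ has an unknown law $\mu_a$. Equations may share noise, so latent confounding within a time step is allowed.

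**Window Graphs.** The parent sets form the *window graph* $G_a$. It is acyclic, and its causal order may depend on $a$.

**Assumptions.** Throughout, $\mathbf X_0$ has a density, each regime has a transition density $p_a(\mathbf x\mid\mathbf z)$, and each regime occurs with positive probability. The regime $R_t$ may depend in any way on earlier regimes and observations.

**Location-Scale Noise Models (LSNMs).** In an LSNM (Khemakhem et al., 2021; Immer et al., 2023),

$$X_{t,j}\leftarrow m_{a,j}(\mathbf{Pa}_{a,j})+s_{a,j}(\mathbf{Pa}_{a,j})\,\epsilon_{t,j},$$

with $s_{a,j}>0$ and independent noises with densities $h_{a,j}$. The parents are the variables on which $(m_{a,j},s_{a,j})$ depends. In terms of the *residuals* $r_{a,j}=(x_j-m_{a,j})/s_{a,j}$, we have $p_a=\prod_j h_{a,j}(r_{a,j})/s_{a,j}$.

Two residuals for the same variable are *parallel* if one is a fixed increasing affine function of the other. Two regimes are parallel if their residuals are parallel for every variable. They then have the same equations and differ at most in their noise laws.

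### 2.2. Markov Switching Models (MSMs)

With the *predictive weights* $w_{t,a}=\mathbb P(R_t=a\mid\mathbf X_{0:t-1})$, we have

$$p(\mathbf x\mid\mathbf X_{0:t-1})=\sum_{a=1}^K w_{t,a}\,p_a(\mathbf x\mid\mathbf X_{t-1}).\tag{3}$$

Two models are *equivalent* if they induce the same law of $\mathbf X_{0:T}$.

**Definition 2.1 (Identifiability up to Permutation).** Two models *agree up to permutation* if $K'=K$ and, after relabelling, $p'_a(\cdot\mid\mathbf X_{t-1})=p_a(\cdot\mid\mathbf X_{t-1})$ and $w'_{t,a}=w_{t,a}$ almost surely for all $a,t$. A model is *identifiable* in a class if it agrees up to permutation with every equivalent model in that class.

Under unrestricted feedback, the weights are all that can be learnt about the regime dynamics. Indeed, drawing each $R_t$ afresh from $\mathbf w_t$ gives an equivalent model.

## 3. Identifiability Theory

### 3.1. Arbitrary Regime Dynamics

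Let $\mathcal H$ be the space of analytic $h:\mathbb R\to\mathbb R$ such that $u^ph^{(q)}(u)$ is integrable for all integers $0\le p\le q$. It contains the Gaussian, logistic, Gumbel, Student and Cauchy densities, and both densities in Eq. (1). First, we specify the model class.

**Assumption 3.1 (Regular LSNMs).** Every regime is an LSNM, and:

- *(a1) Analytic mechanisms:* all $m_{a,j}$ and $s_{a,j}$ are analytic;
- *(a2) Nonparametric noise:* all $h_{a,j}$ lie in $\mathcal H$;
- *(a3) Distinct equations:* no two regimes are parallel.

Condition *(a3)* prevents a regime from being split by writing one of its noise laws as a mixture. The class leaves the number of regimes, their graphs and their dynamics free.

Second, we state conditions on the true model only.

**Assumption 3.2 (Generic Mechanisms along a Path).** In each regime $a$:

- *(b1) Unique order:* the instantaneous edges contain a directed path through all variables;
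- *(b2) Second parent:* each variable after the first on this path has another parent besides its predecessor, such as its own lag;
- *(b3) Generic locations:* the locations $m_{a,j}$ of these variables and all their derivatives with respect to their parents are algebraically independent over the field generated by $\mathbb R$, the coordinates, and the scales $s_{a,l}$ with their derivatives.

Condition *(b3)* says that the locations satisfy no accidental algebraic differential equation. It holds almost surely after adding independent, arbitrarily small Gaussian process draws with squared-exponential kernel to any analytic locations (App. B.4). The assumption concerns one regime at a time, so regimes may share mechanisms.

**Theorem 3.3 (Identifiable Regime-Switching LSNMs).** *A model satisfying Ass. 3.1 and 3.2 is identifiable among all models satisfying Ass. 3.1, whatever the regime dynamics. Corresponding regimes are parallel and have the same window graph.*

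The proof is in App. B.2. The theorem covers i.i.d. regimes and needs only one transition. The graphical condition cannot be weakened.

**Proposition 3.4 (Sharpness).** *For every graph violating (b1), there are noise densities in $\mathcal H$ with the following property. For all analytic mechanisms, the regime is an equal mixture of two regimes that satisfy Ass. 3.1 and contain opposite instantaneous edges.*

Read in reverse with $D=2$, the same construction shows that *(b3)* cannot be omitted.

### 3.2. Arbitrary Graphs and Latent Confounders

We return to the general equations (2), and display an intercept and an own-lag coefficient in each:

$$X_{t,j}\leftarrow\beta_{a,j}+\gamma_{a,j}X_{t-1,j}+f_{a,j}(\mathbf{Pa}_{a,j},\boldsymbol\epsilon_t).\tag{4}$$

Only the finite-dimensional parameter $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\gamma)\in\mathbb R^{2KD}$ will be generic.

**Assumption 3.5 (Anchor).** In each regime, some variable has conditional law given $\mathbf X_{t-1}=\mathbf z$ equal to that of $m(\mathbf z)+s(\mathbf z)\epsilon$, for functions $m$ and $s>0$ and a fixed random variable $\epsilon$.

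The anchor and its noise law are unknown and may vary between regimes. Every LSNM has an anchor, namely any variable without instantaneous parents. The other equations may be non-separable and confounded.

**Assumption 3.6 (Memory).** For some $t\le T$, the matrix $A(\mathbf z)=\mathbb E[\mathbf w_t\mathbf w_t^\top\mid\mathbf X_{t-1}=\mathbf z]$ is invertible for almost every value $\mathbf z$ of $\mathbf X_{t-1}$.

In words, older observations carry information about every regime beyond that contained in the latest observation.

**Theorem 3.7 (Identifiable Regime-Switching SCMs with Memory).** *Fix measurable mechanisms $f_{a,j}$ and noise laws $\mu_a$. There is a Lebesgue-null set $\Theta_0$ such that, for all $\boldsymbol\theta\notin\Theta_0$ and all regime dynamics satisfying Ass. 3.6:*

1. *Every equivalent model has at least $K$ regimes.*
2. *If an equivalent model has $K$ regimes and satisfies Ass. 3.5, then at almost every value of $\mathbf X_{t-1}$ its transition distributions are a permutation of the true ones.*
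3. *Such a model agrees with the true model up to permutation if both have analytic transition densities. The same holds if both have weakly continuous transitions on an open state space, $\mathbf X_{t-1}$ has positive density there, and the set where the true transitions are pairwise distinct is connected.*

The proof is in App. B.3. Some regularity is needed in part 3 because feedback allows $R_t$ to be relabelled as a function of $\mathbf X_{t-1}$.

Memory holds for the usual dynamics. We speak of *first-order feedback* if $\mathbb P(R_{t+1}=b\mid\mathbf X_{0:t},R_{1:t})=Q_{R_t,b}(\mathbf X_t)$. This includes exogenous Markov chains, and mixtures of time series with $Q=I$.

**Proposition 3.8 (Memory of Markov Regimes).** *Assume first-order feedback with every $Q(\mathbf x)$ invertible, positive transition densities, and positive weights $\mathbf w_1$. Suppose that no ratio $p_a/p_b$, $a\ne b$, is almost everywhere a function of $\mathbf z$ times a function of $\mathbf x$. Then Ass. 3.6 holds for every $t\ge2K$.*

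The anchor, the memory, the null set and the bound on the number of regimes are each needed in Thm. 3.7 (App. B.4).

### 3.3. Identifiability of Causal Structures

Thm. 3.3 determines the window graphs directly, without faithfulness. Thm. 3.7 determines the transition distributions, after which stationary causal discovery theory applies within each regime (Spirtes et al., 2000). The mechanism that drives the regimes is also recovered.

**Corollary 3.9 (Identifiable Regime Dynamics).** *Let two models agree up to permutation by Thm. 3.3 or 3.7. Then their filters $\mathbb P(R_t=a\mid\mathbf X_{0:t})$ coincide. If both have exogenous regimes, their laws of $R_{1:T}$ given $\mathbf X_0$ coincide. If both have first-order feedback and Ass. 3.6 holds at $t\ge2$, then $Q'(\mathbf X_{t-1})=Q(\mathbf X_{t-1})$ almost surely.*

## 4. Related Work

**Identifiability in MSMs.** Balsells-Rodas et al. (2024; 2026a) and Hulsman et al. (2026) apply the linear independence criterion of Yakowitz & Spragins (1968) to prescribed distribution families. Eq. (1) shows that this criterion fails for our model class. Balsells-Rodas et al. (2026b) vary the history to relate the Gaussian transitions of two models by an invertible matrix. The first step in our proof of Thm. 3.7 follows that idea, which also underlies the partial identification of mixtures by Henry et al. (2014). Our contribution there is to force the matrix to be a permutation without a distribution family. The cross-ratios in the proof of Prop. 3.8 follow Hu & Shum (2012).

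**Mixtures of Regressions and Causal Mixtures.** Hunter & Young (2012), Kitamura & Laage (2018) and Aragam & Yang (2021) identify mixed regressions with unknown errors. We take the non-parallel condition and the Fourier viewpoint from Kitamura and Laage, and Lem. B.1 is a univariate tool in this tradition. These works designate the response in advance, whereas here it is unknown and differs between components. Rahmani & Frossard (2025) allow regime-dependent graphs, with Gaussian noise and regimes determined by time.

**Differential Algebra.** Lem. B.3 recasts the coefficient count in Hilbert's thirteenth problem (Hilbert, 1902) using differentials, in the manner of Johnson (1969) and Ax (1971). Elimination through injective modules is standard in linear systems theory (Oberst, 1990). To our knowledge, their use to separate causal orders is new.

## 5. Conclusion

For almost all mechanisms, latent regimes can be identified without a known noise family, a common causal order or exogeneity. If the regimes have memory, causal sufficiency is unnecessary as well.

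Both theorems are generic, so they do not contain earlier results that hold at every parameter value. Condition *(b3)* excludes linear locations and finite tanh networks. Thm. 3.7 covers these, but its genericity gives each regime its own coefficients. We condition on $\mathbf X_0$ and do not study estimation. For memoryless regimes with graphs violating *(b1)*, it remains open whether the model with the fewest regimes is generically unique.

## A. Background Theory

### A.1. Analytic Families

**Lemma A.1.**

*(i) Let finitely many functions $F_\alpha(y,x)$ be analytic in $y$ on a connected open set. For almost every $y_0$, every relation $\sum_\alpha c_\alpha F_\alpha(y_0,\cdot)=0$ extends to a relation with analytic coefficients $c_\alpha(y)$ near $y_0$.*

*(ii) Let $V$ be the common zero set of a family of analytic functions on an open subset of $\mathbb R^n\times\mathbb R^{n'}$. If its projection to $\mathbb R^n$ is not null, then $V$ contains the graph of an analytic map on a ball.*

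*Proof:* (i) Let $\rho$ be the largest dimension of the span of the $F_\alpha(y,\cdot)$. Some $\rho\times\rho$ minor of evaluations at points $x$ is not identically zero, and hence is non-zero almost everywhere. There, the relations are exactly the solutions of these $\rho$ equations. Apply Cramer's rule.

(ii) The zeros of a non-zero analytic $F$ lie on the countably many hypersurfaces $\{\partial^\kappa F=0,\ \nabla\partial^\kappa F\neq0\}$. By induction on dimension, $V$ is a countable union of analytic submanifolds. By Sard's theorem, the projection is a submersion at a point of one of them, and so has a local analytic section. $\blacksquare$

### A.2. Differential Algebra

We use the following facts for fields $\mathbb F\subset\mathbb K$ of characteristic zero.

- **(F1)** Let $\Omega$ be the $\mathbb K$-vector space of Kähler differentials of $\mathbb K$ over $\mathbb F$. Linear maps $\Omega\to\mathbb K$ correspond, through $du\mapsto\delta u$, to derivations $\delta$ of $\mathbb K$ vanishing on $\mathbb F$. Elements algebraically independent over $\mathbb F$ have linearly independent differentials (Eisenbud, 1995, Ch. 16).
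- **(F2)** A derivation $\partial$ of $\mathbb K$ with $\partial\mathbb F\subset\mathbb F$ acts on $\Omega$ by $\partial(u\,dv)=(\partial u)\,dv+u\,d(\partial v)$ (Johnson, 1969).
- **(F3)** The ring of linear differential operators over $\mathbb K$ in finitely many commuting derivations is left Noetherian (McConnell & Robson, 2001, Thm. 1.2.9).

## B. Proofs for Identifiability Theory

App. B.1 treats a single variable. App. B.2 and B.3 prove the two theorems, and App. B.4 proves the remaining claims.

### B.1. Relations in One Variable

**Lemma B.1.** *Let $w_\alpha$, $m_\alpha$ and $s_\alpha>0$ be finitely many analytic functions on a ball. Let $\varphi_\alpha$ be Fourier transforms of finite signed measures on $\mathbb R$, with*

$$\sum_\alpha w_\alpha(y)\,e^{\mathrm i\omega m_\alpha(y)}\varphi_\alpha\big(s_\alpha(y)\omega\big)=0\quad\text{for all }y,\omega.$$

*Call $\alpha,\beta$ parallel if $s_\beta/s_\alpha$ and $(m_\beta-m_\alpha)/s_\alpha$ are constant. Suppose that all $s_\alpha$ are constant, or that all $\varphi_\alpha$ decay faster than every power. Then the sum over each parallel class vanishes.*

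*Proof:* Absorb constants into the measures, so that parallel indices have the same $(m,s)$ and proportional scales are equal. Within each class, expand the weights in a basis and discard zero measures. We must show that no index remains. Let $\sigma_1,\dots,\sigma_G$ be the distinct remaining scales, and let $\Phi_g\not\equiv0$ be the vector of transforms with scale $\sigma_g$.

Fix $g$ and a small closed ball $B$. For $\alpha$ with scale $\sigma_g$, choose a continuous $\chi_\alpha$ with $\int_B\chi_\alpha w_\beta=\mathbb 1\{\alpha=\beta\}$ for all $\beta$ parallel to $\alpha$. Replace $\omega$ by $\omega/\sigma_g(y)$, multiply by $\chi_\alpha e^{-\mathrm i\omega m_\alpha/\sigma_g}$, and integrate over $B$. This gives

$$\big|(I+J(\omega))\Phi_g(\omega)\big|\le C\max_{g'\ne g}\ \max_{y\in B}\big|\Phi_{g'}\big(\omega\,\sigma_{g'}(y)/\sigma_g(y)\big)\big|.\tag{5}$$

The non-zero entries of $J$ are $\int_B\chi_\alpha w_\beta e^{\mathrm i\omega(m_\beta-m_\alpha)/\sigma_g}$ for non-parallel $\alpha,\beta$. They are entire in $\omega$. A non-constant analytic function maps Lebesgue measure on $B$ to an absolutely continuous measure, so $J(\omega)\to0$ as $\omega\to\infty$. Hence $I+J$ is invertible off a discrete set, and $\Phi_g$ vanishes on every open interval where the right side of (5) does. This settles $G=1$, and thus the case of constant scales.

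Let $G\ge2$. Choose points $y_1,\dots,y_{G^2}$ at which each function $\log(\sigma_g/\sigma_{g'})$ takes distinct values, say $4\eta$ apart. For $\ell\in\mathbb R^G$, each pair of the numbers $\ell_g-\log\sigma_g(y_i)$ is less than $2\eta$ apart for at most one $i$. So for some $i$ they are all at least $2\eta$ apart. Fixing small balls $B_i$ around the $y_i$, we obtain for every $\ell$ some $i,g$ with

$$\ell_g+\log\big(\sigma_{g'}(y)/\sigma_g(y)\big)\ge\ell_{g'}+\eta\quad\text{for all }g'\neq g,\ y\in B_i.\tag{6}$$

Take one $C\ge1$ for all these balls. Put $\ell_g(\varepsilon)=\log\sup\{\omega>0:|\Phi_g(\omega)|>\varepsilon\}$, which is finite for small $\varepsilon>0$.

If all $\ell_g(0)$ are finite, apply (6) to $\ell(0)$. The right side of (5) vanishes for $\omega>e^{\ell_g(0)-\eta}$. So does $\Phi_g$, a contradiction.

Otherwise, apply (6) to $\ell(\varepsilon)$. The selected $\ell_g(\varepsilon)$ tends to infinity as $\varepsilon\to0$. At $\omega=e^{\ell_g(\varepsilon)}$, the left side of (5) is therefore at least $\varepsilon/2$ for small $\varepsilon$. Hence $\ell_{g'}(\varepsilon/3C)\ge\ell_{g'}(\varepsilon)+\eta$ for some $g'$. Thus $\sum_g\ell_g$ gains at least $\eta$ whenever $\varepsilon$ is divided by $3C$. Rapid decay gives $\ell_g(\varepsilon)=o(\log(1/\varepsilon))$, a contradiction. $\blacksquare$

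### B.2. Identifiable Regime-Switching LSNMs

*Proof strategy:*

- We expand a linear relation between transition densities in formal Taylor series.
- Genericity lets us vary the location of variable $j+1$ by an arbitrarily high power of the increment of $x_j$, while all noise densities stay fixed.
- Terms that are location-scale in $x_j$ cannot contribute to so flat a variation, and can be eliminated.
- Eliminating along the causal path leaves only the terms parallel to the given regime.

Let $Z$ be a ball of values of $\mathbf z$, and let $\mathbb K$ be the fraction field of the analytic functions on $Z\times\mathbb R^D$. Write $\mathcal S_i=\mathbb K[[\xi_1,\dots,\xi_i]]$, with $\mathcal S_0=\mathbb K$ and $\mathcal S=\mathcal S_D$. The Taylor map

$$\tau:\mathbb K\to\mathcal S,\qquad\tau u=\sum_\kappa(\partial_{\mathbf x}^\kappa u)\,\xi^\kappa/\kappa!,$$

is a ring homomorphism that turns $\partial/\partial x_j$ into $\partial/\partial\xi_j$. A series is *free of* $\xi_j$ if it does not involve $\xi_j$.

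The space $\mathcal H$ is closed under affine changes of variable, under $h\mapsto h'$ and under $h\mapsto uh'(u)$. Its elements have rapidly decaying Fourier transforms.

**Lemma B.2.** *Let $r$ range over finitely many pairwise non-parallel analytic residuals for variable $j$, and $h$ over finitely many linearly independent elements of $\mathcal H$. Then the series $\tau h(r)$ are linearly independent over the series free of $\xi_j$.*

*Proof:* By Lem. A.1(i) and B.1, the $h(r)$ are linearly independent functions of $x_j$ for almost all values of the other variables. Being analytic, they have a non-zero Wronskian in $x_j$. Its image under $\tau$ is invertible. Differentiating a relation repeatedly in $\xi_j$ therefore forces all coefficients to vanish. $\blacksquare$

**Lemma B.3 (Variation).** *Let $\mathbb F\subset\mathbb K$ be a subfield closed under partial derivatives. Let $m$ be an analytic function of at least two of the coordinates, whose derivatives $\partial^\kappa m$ in these coordinates are algebraically independent over $\mathbb F$. Then there is a derivation $\delta$ of $\mathbb K$ that vanishes on $\mathbb F$, takes any prescribed values on the $\partial^\kappa m$, and satisfies*

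$$\delta\,\tau h(r)=\tau h'(r)\cdot\delta\,\tau r\tag{7}$$

*for all analytic $r$ and all analytic $h:\mathbb R\to\mathbb R$. Here $\delta$ acts on series coefficientwise.*

*Proof:* In $\Omega$, put $\vartheta_{h,r}=d\,h(r)-h'(r)\,dr$. By (F2), $\partial\vartheta_{h,r}=(\partial r)\vartheta_{h',r}$ for each partial derivative $\partial$. Hence the derivatives of order at most $n$ of a fixed finite combination of these forms span a space of dimension $O(n)$.

By (F1), the forms $d\partial^\kappa m$ are independent. The derivatives of a non-zero combination of them, taken in two arguments of $m$, have distinct leading terms in the graded lexicographic order. Those of order at most $n$ thus span a space of dimension at least $n^2/2$.

The two spans therefore meet only in zero. So some linear map $\Omega\to\mathbb K$ kills every $\vartheta_{h,r}$ and takes the prescribed values. The corresponding derivation satisfies $\delta h(r)=h'(r)\delta r$. Applying it to $\tau h(r)=\sum_q h^{(q)}(r)(\tau r-r)^q/q!$ gives (7). $\blacksquare$

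**Lemma B.4 (Elimination).** *Fix $j$, finitely many $B_\alpha,C_\beta\in\mathbb K$, and sets $I_\beta\subset\{1,\dots,D\}\setminus\{j\}$. Let $\mathcal E$ consist of the sums $\sum_\alpha v_\alpha\tau B_\alpha$ with each $v_\alpha$ free of $\xi_j$. Let $\mathcal W$ consist of the sums $\sum_\beta v_\beta\tau C_\beta$ with each $v_\beta$ free of $\xi_l$ for $l\in I_\beta$. Then $(\mathcal E+\mathcal W)\cap\xi_j^N\mathcal S\subset\mathcal W$ for all large $N$.*

*Proof:* Let $\mathcal D=\mathbb K[\partial_l:l\ne j]$, where $\partial_l=\partial/\partial x_l$. The series free of $\xi_j$ form a left $\mathcal D$-module $\mathcal S'$. Here $u\in\mathbb K$ acts as multiplication by $\tau u|_{\xi_j=0}$, and $\partial_l$ acts as $\partial/\partial\xi_l$. For any module $M$, taking constant terms gives

$$\operatorname{Hom}_{\mathcal D}(M,\mathcal S')\cong\operatorname{Hom}_{\mathbb K}(M,\mathbb K).$$

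The inverse sends $\psi$ to $y\mapsto\sum_\kappa\psi(\partial^\kappa y)\xi^\kappa/\kappa!$. Hence homomorphisms into $\mathcal S'$ extend from submodules.

Write $v_\beta=\sum_qv_{\beta,q}\xi_j^q$. Let $\mathcal F$ be the free $\mathcal D$-module on the symbols $v_\alpha$ and $v_{\beta,q}$, and let $\mathcal F_0$ be generated by the finitely many $v_\alpha$. The coefficient of $\xi_j^q$ in $\sum v_\alpha\tau B_\alpha+\sum v_\beta\tau C_\beta$ is given by an element $L_q\in\mathcal F$. Let $\mathcal R_N$ be generated by $L_0,\dots,L_{N-1}$ and all $\partial_lv_{\beta,q}$ with $l\in I_\beta$. Put $\mathcal R=\bigcup_N\mathcal R_N$. By (F3), $\mathcal F_0\cap\mathcal R=\mathcal F_0\cap\mathcal R_N$ for large $N$.

Now let $E\in\mathcal E$ and $W\in\mathcal W$ satisfy $E+W\in\xi_j^N\mathcal S$. Their coefficients define a homomorphism $\mathcal F\to\mathcal S'$ that kills $\mathcal R_N$. Its restriction to $\mathcal F_0$ descends to the submodule $\mathcal F_0/(\mathcal F_0\cap\mathcal R)$ of $\mathcal F/\mathcal R$. An extension to $\mathcal F/\mathcal R$ provides $\widetilde W\in\mathcal W$ with $E+\widetilde W=0$. Thus $E+W=W-\widetilde W\in\mathcal W$. $\blacksquare$

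**Proposition B.5.** *Consider finitely many LSNM regimes $\alpha$ satisfying (a1) and (a2), with arbitrary orders. Suppose that one of them, $a$, satisfies (b1)–(b3). Then for almost every $\mathbf z$ and all real $c_\alpha$,*

$$\sum_\alpha c_\alpha p_\alpha(\cdot\mid\mathbf z)=0\quad\Longrightarrow\quad\sum_{\alpha\text{ parallel to }a}c_\alpha p_\alpha(\cdot\mid\mathbf z)=0.$$

*Proof:* By Lem. A.1(i), we may assume that the relation holds on $Z\times\mathbb R^D$ with analytic $c_\alpha(\mathbf z)$. Number the variables along the path of $a$, and write $m_j,s_j,r_j$ for its mechanisms and residuals. By absorbing affine maps into the noise densities, assume that parallel residuals are equal.

*Step 1: Normal form.* For $\mathbf h=(h_j,\dots,h_D)$ with entries in $\mathcal H$, let

$$\Gamma_j(\mathbf h)=\prod_{l\ge j}h_l(r_l)/s_l,\qquad\Gamma_{D+1}=1.$$

For a tensor $\mathbf c\in\mathcal S_{j-1}\otimes_{\mathbb R}\mathcal H^{\otimes(D-j+1)}$, define $[\mathbf c]_j\in\mathcal S$ by linear extension of

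$$[v\otimes h_j\otimes\dots\otimes h_D]_j=v\,\tau\Gamma_j(\mathbf h).$$

For $k\le i$, a *stray term of type* $(i,k)$ is a series

$$v\cdot\tau h_0(r)\cdot\tau\Gamma_{i+1}(\mathbf h).$$

Here $h_0\in\mathcal H$, and $v\in\mathcal S_i$ is free of $\xi_k$. Moreover, $r$ is one of the given residuals for variable $k$, depends only on $(\mathbf z,x_1,\dots,x_i)$, and differs from $r_i$ if $k=i$. Let $\mathcal M_j$ be the set of finite sums of stray terms with $k\ge j$.

Take $\alpha$ not parallel to $a$, and fix a causal order of $\alpha$. Let $i$ be the last position in this order that does not hold variable $i$ with residual $r_i$. Let $k$ be the variable in that position. The first $i$ positions hold the variables $1,\dots,i$, and $x_k$ enters only the last of their factors. Hence $\tau(c_\alpha p_\alpha)$ is a stray term of type $(i,k)$.

The regimes parallel to $a$ contribute $[\mathbf c]_1$, with $\mathbf c=\sum c_\alpha\otimes h_{\alpha,1}\otimes\dots\otimes h_{\alpha,D}$. It therefore suffices to prove the case $j=1$ of

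$$[\mathbf c]_j\in\mathcal M_j\quad\Longrightarrow\quad\mathbf c=0.\tag{8}$$

We use downward induction. The case $j=D+1$ is trivial. Assume (8) for $j+1$, and let $[\mathbf c]_j\in\mathcal M_j$.

*Step 2: Absorption.* Move the stray terms of type $(j,j)$ to the left. This gives

$$[\mathbf u]_{j+1}=E+W,\tag{9}$$

where $E$ is a sum of stray terms with $k=j<i$, and $W\in\mathcal M_{j+1}$. The tensor $\mathbf u$ is a sum of terms $v\,\tau h_0(r)\otimes h_{j+1}\otimes\dots\otimes h_D$, with $v\in\mathcal S_{j-1}$ and $r$ a residual for variable $j$.

Only $\mathbf c$ contributes terms with $r=r_j$. By Lem. B.2, it is enough to show $\mathbf u=0$. If $j=D$, then $E=W=0$ and we are done.

*Step 3: Variation.* Let $j<D$. Let $\mathbb F$ be generated by $\mathbb R$, the coordinates, all $s_l$, the $m_l$ with $l>j+1$, and their derivatives. By *(b1)*, $x_j$ is an argument of $m_{j+1}$. By *(b2)*, *(b3)* and Lem. B.3, for each $N$ there is a derivation $\delta$ that vanishes on $\mathbb F$, satisfies (7), and has $\delta\tau m_{j+1}=\xi_j^N$. Then

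$$\delta\tau r_{j+1}=-\xi_j^N/\tau s_{j+1},\qquad\delta\tau\Gamma_l(\mathbf h)=0\quad(l\ge j+2).$$

Let $\mathbf u'$ be obtained from $\mathbf u$ by differentiating its factor $h_{j+1}$ and dividing by $\tau s_{j+1}\in\mathcal S_j$. Applying $\delta$ to (9) yields

$$[\xi_j^N\mathbf u']_{j+1}=[\delta\mathbf u]_{j+1}-\delta E-\delta W.\tag{10}$$

For any residual $r=(x_k-m)/s$, we have $\delta\tau r=-(\delta\tau m+\tau r\cdot\delta\tau s)/\tau s$. By (7), $\delta\tau h_0(r)$ is thus a combination of $\tau h_0'(r)$ and $\tau(rh_0'(r))$. Its coefficients involve only those $\xi_l$ for which $x_l$ is an argument of $m$ or $s$.

*Step 4: Elimination.* It follows that $[\delta\mathbf u]_{j+1}-\delta E$ lies in a set $\mathcal E$ as in Lem. B.4, and that $\delta W$ lies in a set $\mathcal W\subset\mathcal M_{j+1}$ as in that lemma. Their finitely many generators arise from the terms of (9) by replacing $h_0(u)$ with $h_0(u)$, $h_0'(u)$ or $uh_0'(u)$. They do not depend on $N$.

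The left side of (10) is divisible by $\xi_j^N$. For large $N$, it therefore lies in $\mathcal M_{j+1}$. The induction hypothesis gives $\xi_j^N\mathbf u'=0$. Differentiation is injective on $\mathcal H$, whose elements are integrable. Hence $\mathbf u=0$. $\blacksquare$

*Proof of Thm. 3.3:* Subtract Eq. (3) for two equivalent models. Since $\mathbf X_{t-1}$ has a density, Prop. B.5 applies almost surely, for every $t$ and every true regime $a$.

Regime $a$ occurs with positive probability. By *(a3)*, exactly one regime $b$ of the other model is therefore parallel to it, and $w_{t,a}p_a=w'_{t,b}p'_b$ at $\mathbf X_{t-1}$. Integration gives $w_{t,a}=w'_{t,b}$. Hence the densities agree at some $\mathbf z$. After aligning the residuals, the noise densities agree, and so $p_a=p'_b$ everywhere.

By *(a3)*, the map $a\mapsto b$ is injective. The matched weights sum to one, so the other model has no further regimes. Parallel residuals depend on the same variables, so the window graphs agree. $\blacksquare$

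### B.3. Identifiable Regime-Switching SCMs with Memory

*Proof strategy:*

- Memory makes each transition of the other model a signed combination of true transitions.
- Its anchor has the same shape at any two values of $\mathbf z$.
- Generically shifted combinations of two or more laws never have the same shape.

Write $\Lambda[u]$ for a law $\Lambda$ on $\mathbb R$ shifted by $u$.

**Lemma B.6.** *Let $\Lambda_a,\Lambda'_a$, $a=1,\dots,k$, be probability laws on $\mathbb R$, none a point mass. For almost all $(\mathbf u,\mathbf u')\in\mathbb R^{2k}$:*

*(i) the laws $\Lambda_a[u_a]$ are linearly independent;*

*(ii) if $k\ge2$, no increasing affine map carries $\sum_ac'_a\Lambda'_a[u'_a]$ to $\sum_ac_a\Lambda_a[u_a]$, for any non-zero reals $c_a,c'_a$.*

*Proof:* (i) Choose distinct $\omega_1,\dots,\omega_k$ near zero, where no transform $\widehat\Lambda_a$ vanishes. Then $\det[e^{\mathrm i\omega_lu_a}\widehat\Lambda_a(\omega_l)]$ is a non-trivial combination of distinct exponentials in $\mathbf u$. It is non-zero almost everywhere.

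(ii) Write the map as $y\mapsto\lambda y+\nu$. Integrating against $1/(y-\zeta)$, for non-real $\zeta$, expresses the equality by equations analytic in $(\mathbf u,\mathbf u',\lambda,\nu,\mathbf c,\mathbf c')$. If the claim fails, Lem. A.1(ii) provides a solution $(\lambda,\nu,\mathbf c,\mathbf c')$ that is analytic on a ball of values $(\mathbf u,\mathbf u')$.

Let $\Sigma$ be this ball if $\lambda$ is constant, and a small piece of a regular level set of $\lambda$ otherwise. In a chart of $\Sigma$, Lem. B.1 applies with constant scales. Group the $2k$ locations $u_a$ and $v_a=\lambda u'_a+\nu$ by equality up to constants on $\Sigma$. Each group cancels, so none is a singleton.

As $\dim\Sigma\ge2k-1$, at most one of the pairwise non-proportional forms $u_a-u_b$ and $u'_a-u'_b$, $a<b$, is constant on $\Sigma$. If it is $u_a-u_b$, then the $u$'s occupy $k-1$ groups and the $v$'s occupy $k$, which leaves a singleton. The other case is symmetric.

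Hence the groups are pairs $\{u_a,v_{\phi(a)}\}$ for a permutation $\phi$. Each $\Lambda_a$ is then an affine image of $\Lambda'_{\phi(a)}$ with slope $\lambda$. A non-degenerate probability law is not invariant under an increasing affine map of slope other than one. So only finitely many $\lambda$ are possible.

Since the level was arbitrary, $\lambda$ is constant and $\Sigma$ is the ball. But then $u_1-u_2-\lambda(u'_{\phi(1)}-u'_{\phi(2)})$ is constant on a ball, a contradiction. $\blacksquare$

*Proof of Thm. 3.7:* The $j$-th marginal of $p_a(\cdot\mid\mathbf z)$ is $\Lambda_{a,\mathbf z}[\beta_{a,j}+\gamma_{a,j}z_j]$, where $\Lambda_{a,\mathbf z}$ is the law of $f_{a,j}(\mathbf{Pa}_{a,j},\boldsymbol\epsilon_t)$. By acyclicity, this law does not depend on $(\beta_{\cdot,j},\gamma_{\cdot,j})$. It is not a point mass, because transitions have densities.

If $z_j\neq z'_j$, then $(\beta_{\cdot,j},\gamma_{\cdot,j})$ maps linearly and bijectively to the shifts at $\mathbf z$ and $\mathbf z'$. Apply Lem. B.6 for every $j$ and every subset of regimes, with the other parameters fixed. The exceptional triples $(\boldsymbol\theta,\mathbf z,\mathbf z')$ form a projection of a Borel set, which is Lebesgue measurable. By Fubini's theorem, outside a null set $\Theta_0$, both conclusions hold for almost all $(\mathbf z,\mathbf z')$. This set depends on neither the regime dynamics nor the other model.

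Fix $\boldsymbol\theta\notin\Theta_0$ and an equivalent model. Equate the two versions of Eq. (3), multiply by $\mathbf w_t$, and condition on $\mathbf X_{t-1}=\mathbf z$. Then

$$A(\mathbf z)\,\mathbf p(\cdot\mid\mathbf z)=C(\mathbf z)\,\mathbf p'(\cdot\mid\mathbf z),\qquad C(\mathbf z)=\mathbb E[\mathbf w_t\mathbf w_t'^{\top}\mid\mathbf X_{t-1}=\mathbf z].$$

The matrix $A$ is invertible, and the $p_a(\cdot\mid\mathbf z)$ are independent by Lem. B.6(i). This proves part 1.

If $K'=K$, then $C$ is invertible, so $p'_b=\sum_ac_a(\mathbf z)p_a$ with measurable coefficients summing to one. Suppose that their support is a fixed set of at least two regimes on a set of $\mathbf z$ of positive probability, and hence of positive Lebesgue measure. For any two points of this set, the marginals of the anchor of $b$ are increasing affine images of each other. This contradicts Lem. B.6(ii). Thus $C^{-1}A$ is a permutation matrix, proving part 2.

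For part 3, analytic densities that agree for a set of $\mathbf z$ of positive measure agree everywhere. In the continuous case, fix $b$. The closed sets $\{\mathbf z:p'_b(\cdot\mid\mathbf z)=p_a(\cdot\mid\mathbf z)\}$ have dense union, so they cover the state space. They are disjoint on the connected set where the true transitions are distinct, so one of them contains it. That set is dense by Lem. B.6(i), and the permutation is therefore constant. Linear independence in Eq. (3) gives equality of the weights. $\blacksquare$

### B.4. Regime Dynamics, Genericity and Sharpness

*Proof of Prop. 3.8:* Let $V_t(\mathbf z)$ be the smallest subspace that almost surely contains $\mathbf w_t$ given $\mathbf X_{t-1}=\mathbf z$. This is the range of $A(\mathbf z)$. Let $d_t$ be the essential supremum of its dimension, and put $\Delta(\mathbf z,\mathbf x)=\operatorname{diag}(p_a(\mathbf x\mid\mathbf z))$.

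We have $\mathbf w_{t+1}\propto Q(\mathbf x)^\top\Delta(\mathbf z,\mathbf x)\mathbf w_t$, so all weights are positive. Since the densities are positive, for almost all $(\mathbf z,\mathbf x)$,

$$Q(\mathbf x)^\top\Delta(\mathbf z,\mathbf x)V_t(\mathbf z)\subset V_{t+1}(\mathbf x).$$

Thus $\dim V_{t+1}\ge d_t$ almost everywhere. If $d_{t+2}=d_t$, the inclusion at time $t+1$ is an equality. Then $V_{t+1}(\mathbf z)$ is invariant under almost all matrices

$$\Delta(\mathbf z,\mathbf x)^{-1}\Delta(\mathbf z',\mathbf x)\Delta(\mathbf z',\mathbf x')^{-1}\Delta(\mathbf z,\mathbf x').$$

As no ratio $p_a/p_b$ factorises, these separate every pair of indices and generate all diagonal matrices. So $V_{t+1}(\mathbf z)$ is a coordinate subspace containing a positive vector, and $d_t=K$. Hence $d_{2K-1}=K$, and $V_t=\mathbb R^K$ almost everywhere for $t\ge2K$. $\blacksquare$

*Proof of Cor. 3.9:* Bayes' rule gives the filters $\boldsymbol\pi_t$. Under either theorem, the true transitions are linearly independent at almost every $\mathbf z$, by Prop. B.5 or Lem. B.6(i).

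For exogenous regimes, subtract the two expansions of the likelihood given $\mathbf X_0$ over regime paths. Applying independence to $\mathbf x_T,\dots,\mathbf x_1$ in turn shows that the path probabilities agree.

For first-order feedback, $(Q-Q')(\mathbf X_{t-1})^\top\boldsymbol\pi_{t-1}=0$. Also $A=Q^\top\mathbb E[\boldsymbol\pi_{t-1}\boldsymbol\pi_{t-1}^\top\mid\mathbf X_{t-1}]\,Q$, so the middle factor is invertible. Hence $Q=Q'$. $\blacksquare$

*Proof of Prop. 3.4:* Put $U=e^u$ and $V=e^v$, so that $h(u)=\sqrt U/(\pi(1+U))$. Eq. (1) follows on multiplying

$$\frac1{(1+U)(1+V)}=\frac1{2+U+V}\Big(\frac1{1+U}+\frac1{1+V}\Big)$$

by $\sqrt{UV}/\pi^2$. Integrating Eq. (1) shows that $g$ is a density.

If *(b1)* fails, two consecutive variables $j,k$ in a causal order are non-adjacent. Give both the noise density $h$, and substitute their residuals in Eq. (1). In the first summand, $j$ has noise $g$ and $k$ has location $m_k+s_k\log(2+e^{r_j})$. The second summand reverses their roles. Both are analytic acyclic LSNMs, and they are not parallel. $\blacksquare$

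**Genericity of (b3).** The ring generated by the coordinates, the scales and their derivatives has a countable real basis. A failure of *(b3)* is a real linear relation among finitely many products of a basis element and a monomial in the derivatives of the locations.

Fix $n$ such products. They are linearly independent when the derivative values are treated as free variables. So there are $n$ points at which their evaluation determinant is a non-zero polynomial in these values. By continuity, the points can be chosen to differ in every coordinate. Squared-exponential Gaussian processes have analytic paths, and finitely many of their derivatives at distinct points have a joint density. The determinant is thus almost surely non-zero. There are only countably many choices of products, which proves the claim.

**Necessity in Thm. 3.7.** Any transition density arises from Eq. (2) by successive quantile transforms, so it suffices to construct densities.

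- *Anchor.* If always $w_{t,1}\ge\eta>0$, replace $p_2$ by $(1-\eta)p_2+\eta p_1$. Replace the two weights by $w_{t,1}-\eta w_{t,2}/(1-\eta)$ and $w_{t,2}/(1-\eta)$. Eq. (3) is unchanged.
- *Null set.* If regimes 1 and 2 share an anchor with the same conditional law, this replacement also preserves Ass. 3.5.
- *Memory.* Take $D\ge2$, positive continuous densities, and i.i.d. regimes with probabilities $w_a$. Let $\psi(\mathbf z,\mathbf x)$ be small, continuous and compactly supported, with zero univariate marginals in $\mathbf x$. Passing to $p_1+\psi/w_1$ and $p_2-\psi/w_2$ preserves Eq. (3) and all anchors.
- *Number of regimes.* Prop. 3.4 splits one regime into two anchored regimes, for every $\boldsymbol\theta$.
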